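# Implicit Shape Selection in Minimax Conditional Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOPI method of Bao et al. (2026) learns the shape of a prediction set by minimizing an empirical conditional coverage error. Coverage does not identify a shape, and the objective has no volume term, so we ask which shape the method returns. We show that its smoothed objective contains a hidden reward, which selects the acceptance region of the locally most powerful test for scale inflation. This region has minimum volume for Gaussian, Student and similar homothetic laws. For smooth log-concave laws centered at the mode, its volume radius is within a dimension-free factor of optimal.

With smoothing parameter $r$ and $K$ equal groups, the squared shape error in the homothetic model has order $\min\{(r^2K)^{-2/3},(r^3K)^{-1}\}$, and this is sharp up to a logarithm for parametric classes. Thus $K$, rather than the number $n$ of observations, is the sample size for shape. A masked scale difference $\tau$ between groups causes a phase transition in $n\tau^2/(rK)$: the volume is asymptotically optimal below one explicit threshold and diverges above another.

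## 1 Introduction

A prediction set $C(X)$ for a label $Y\in\mathbb R^d$ should be both reliable and small. Reliability is often expressed by the requirement
$$
\mathbb P\{Y\in C(X)\mid Z\}=1-\alpha ,\tag{1}
$$
where $Z$ may be the covariate, a group label, or an attribute hidden at test time. Gibbs et al. (2025) pursue (1) by fitting the threshold of a fixed score. Bao et al. (2026) also fit the shape of the set. Their *Minimax Optimization Predictive Inference* (MOPI) minimizes the largest penalized violation of (1) over a class $\mathcal F$ of weight functions. They bound its mean squared coverage error (MSCE), and their experiments report smaller sets than those of threshold methods.

A coverage bound cannot account for a gain in size. If $Z$ is a function of $X$, every ellipsoid, however elongated, can be rescaled to satisfy (1) exactly. The population objective then has minimizers of arbitrarily large volume. *Which shape does the empirical MOPI problem select, and when is it the smallest one?*

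### 1.1 A snapshot of the ideas and contributions

The MOPI objective is a quadratic form in smoothed miscoverage indicators, so its mean includes their variances. The variance of a true indicator is determined by its mean. That of a smoothed indicator is smaller when more probability lies near the boundary of the set, and this depends on the shape. Our contributions are as follows.

1. We prove a uniform expansion of the objective as the MSCE minus $rK/n$ times the local power of the set against scale inflation. Here $K$ is the effective dimension of $\mathcal F$. This identifies the selected set (Theorem 3.1 and Corollary 3.1).
2. We determine when the selected sets are the minimum-volume sets, and bound their volume under log-concavity (Theorem 3.2).
3. We give matching upper and lower bounds, up to a logarithm, on the shape error (Theorems 3.3 and 3.4). The shape is learned even if $Z$ is pure noise. If $r^2K\to0$, MOPI can be a fair coin toss between the optimal ellipsoid and an arbitrarily larger one.
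4. We locate a phase transition under a masked attribute, in which additional data drive the volume from optimal to unbounded (Theorem 3.5).

### 1.2 Related works

Existing routes to small prediction sets put size into the objective (Kiyani et al., 2024; Braun et al., 2025, 2026; Gao et al., 2025; Zhang et al., 2026) or estimate density level sets (Ohn, 2026). We study the smoothed MOPI estimator unchanged, and it does neither. The theory of Bao et al. (2026) concerns coverage only.

Two ingredients come from econometrics. Han and Phillips (2006) showed that, with many moment conditions, the variability of the moments can identify a parameter even when the instruments are irrelevant. The same term is usually treated as a bias to be removed (Newey and Windmeijer, 2009). Kaplan and Sun (2017) showed that smoothing a quantile moment lowers its variance in proportion to the error density. Our contribution is to determine the geometry, rates and thresholds that these effects produce when the parameter is a set.

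We also use the Neyman–Pearson argument, decoupling as in Rudelson and Vershynin (2013), and the S-inequality of Latała and Oleszkiewicz (1999). One of our two rates is of the cube-root type of Kim and Pollard (1990).

**Notations.** We write $|C|$ for volume and $\|\cdot\|$ for the Euclidean or operator norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $d$ and the quantities $B,J,w,\delta_0$ introduced below. They do not depend on $n$, $K$, $r$ or the class of sets.

## 2 Minimax Calibration over Shapes

### 2.1 Problem setup

Let $(X_i,Y_i,Z_i)_{i\le n}$ be i.i.d., with $n\ge3$. As in the experiments of Bao et al. (2026), the center of the set is pretrained, and we subtract it from $Y$.

A *gauge* is a measurable function $q(x,y)$ that is positive for $y\ne0$ and satisfies $q(x,ty)=t^2q(x,y)$ for $t\ge0$. It defines the set $C_q(x)=\{y:q(x,y)\le1\}$. Ellipsoids correspond to $q(x,y)=y^\top\Sigma^{-1}(x)y$.

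All statements are conditional on $Z_1,\dots,Z_n$. For a fresh test point we write $\bar{\mathbb E}[\cdot]=n^{-1}\sum_i\mathbb E[\,\cdot\mid Z=Z_i]$. For equally likely groups with equal counts, this is the population expectation. The conditional miscoverage and the MSCE are
$$
\alpha_q(Z)=\mathbb P\{Y\notin C_q(X)\mid Z\},\qquad M(q)=\bar{\mathbb E}\,(\alpha_q(Z)-\alpha)^2 .
$$

### 2.2 The smoothed empirical problem

Let $\sigma(t)=1/(1+e^{-t})$ and $0<r\le1$. Define
$$
u_q(x,y)=\sigma\Big(\frac{q(x,y)-1}{r}\Big),\qquad \xi_q=\big(u_q(X_i,Y_i)-\alpha\big)_{i\le n},\qquad m_q=\mathbb E\,\xi_q .
$$
By Lemmas 3.1 and 3.2 of Bao et al. (2026), smoothed MOPI over a class $\mathcal Q$ of gauges is
$$
\hat q\in\arg\min_{q\in\mathcal Q}Q(q),\qquad Q(q)=\xi_q^\top W\xi_q ,\tag{2}
$$
where $0\preceq W\preceq I$ is determined by $\mathcal F$ and the $Z_i$. We assume that a minimizer exists.

**Assumption 1.** There are $K\in[1,n]$, $B\ge1$ and $\eta\ge0$ such that $K/(Bn)\le W_{ii}\le BK/n$ for all $i$, and $m_q^\top(I-W)m_q\le n\eta^2$ for all $q\in\mathcal Q$.

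**Example 2.1 (Groups).** For finite $\mathcal Z$, we have $W_{ij}=\mathbb 1\{Z_i=Z_j\}/n_{Z_i}$, where $n_z$ is the size of group $z$. For $K$ groups of comparable size, Assumption 1 holds with $\eta=0$.

**Example 2.2 (RKHS).** With Gram matrix $\mathbf K$ and penalty $\gamma$, we have $W=\mathbf K(\mathbf K+n\gamma I)^{-1}$. The first condition asks for comparable ridge leverages. The second holds with $\eta^2=\gamma\sup_q\|\mathbb E[u_q\mid Z=\cdot\,]-\alpha\|_{\mathcal F}^2$, because $m^\top(I-W)m=\min_f\{\sum_i(m_i-f(Z_i))^2+n\gamma\|f\|_{\mathcal F}^2\}$.

Let $\mathcal N\subset\mathcal Q$ be a finite $(r/n)$-net for the distance $\sup_{x,\,y\neq0}|\log(q/q')|$, and put $\ell=\log(n\,\#\mathcal N)$. A Lipschitz class with $k$ bounded parameters has $\ell$ of order at most $k\log(n/r)$.

**Remark 2.1.** Some restriction on the center is necessary. Suppose $\sigma(-1/r)<\alpha$, and consider the balls with $q(y)=(1+r\sigma^{-1}(\alpha))\|y-\mu\|^2/\|\mu\|^2$. As $\|\mu\|\to\infty$, their volume diverges while $Q\to0$ on every data set.

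## 3 Theoretical Results

### 3.1 The implicit objective of MOPI

**Assumption 2.** Given $(X,Z)$, the label has a positive density $f$ that is $C^1$ in $y$. The scale score
$$
S=-\tfrac12\{d+\langle Y,\nabla_y\log f(Y\mid X,Z)\rangle\}
$$
satisfies $\mathbb E[S^2\mid Z]\le J$.

Define the *local power* of $C_q$ and its weighted average by
$$
s_q(Z)=\frac{d}{dt}\Big|_{t=0}\mathbb P\{e^{t/2}Y\notin C_q(X)\mid Z\},\qquad \Pi(q)=\frac1K\sum_iW_{ii}\,s_q(Z_i).
$$
Lemma B.1 shows that $s_q(Z)=\mathbb E[S\,\mathbb 1\{Y\notin C_q(X)\}\mid Z]$. Put
$$
\lambda=\frac{rK}{n},\qquad \epsilon^2=\frac{\ell}{r^2K}+\frac{K}{nr}+\frac{nr^2}{K}+\frac{n\eta^2}{rK}.
$$

**Theorem 3.1 (Implicit objective).** Suppose Assumptions 1 and 2 hold and $\epsilon\le1$. With probability $1-O(1/n)$, simultaneously for all $q\in\mathcal Q$,
$$
\Big|\frac{Q(q)-\alpha(1-\alpha)\operatorname{tr}W}{n}-\{M(q)-\lambda\Pi(q)\}\Big|\lesssim\epsilon\,\{M(q)+\lambda\}.
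$$

For example, $\epsilon^2\lesssim\ell n^{-1/8}$ for $K\asymp n^{5/8}$ comparable groups and $r=n^{-1/4}$. In such a regime, MOPI treats the complement of its set as a rejection region. It holds the size of the test at $\alpha$ and maximizes its local power.

**Corollary 3.1 (Selected set).** Suppose in addition that $\mathbb P\{S>c(Z)\mid Z\}=\alpha$ for a function $c$, and that some $q^\circ\in\mathcal Q$ has $\{Y\in C_{q^\circ}(X)\}=\{S\le c(Z)\}$ almost surely. If $\epsilon$ is below a small constant, then with probability $1-O(1/n)$,
$$
M(\hat q)\lesssim\epsilon\lambda,\qquad \bar{\mathbb E}\big[\,|S-c(Z)|\,\mathbb 1\{Y\in C_{\hat q}(X)\triangle C_{q^\circ}(X)\}\big]\lesssim\epsilon .
$$

### 3.2 Volume of the selected set

Fix $(x,z)$, write $f=e^{-V}$, and let $G(y)=\langle y,\nabla V(y)\rangle$, so that $G(Y)=2S+d$. MOPI selects a sublevel set of $G$, whereas the smallest set is a sublevel set of $V$.

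**Theorem 3.2 (Volume).** Under Assumption 2, let $C^\circ=\{G\le c\}$ have probability $1-\alpha$.

(i) Suppose $V=w(\log q_0)$ for a gauge $q_0$ and an increasing, strictly convex $C^1$ function $w$. Then $C^\circ$ has minimum volume among all sets of probability $1-\alpha$.

(ii) Conversely, let $d\ge2$. Suppose the two families of sublevel sets agree, in the sense that $G=g(V)$ off the origin for a positive, continuous, strictly increasing $g$. Then $V$ has the form in (i).

(iii) If $f$ is log-concave with mode $0$, then $C^\circ$ is star-shaped, and every set $C$ of probability at least $1-\alpha$ satisfies
$$
\Big(\frac{|C^\circ|}{|C|}\Big)^{1/d}\le\frac{e}{\alpha(1-\alpha)^{1/d}} .
$$

The two families can differ. For $V=y_1^2+y_2^4+\text{const}$, the selected sets are the sublevel sets of $y_1^2+2y_2^4$.

### 3.3 Convergence rates of the shape

In the model of part (i), we obtain sharp rates without requiring $r\to0$.

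**Assumption 3.** The density satisfies $f(y\mid x,z)\propto\exp\{-w(\log q_0(x,y))\}$ for a gauge $q_0$ and a $C^2$ function $w$ with $w',w''>0$. The probability density $p(l)\propto e^{dl/2-w(l)}$ on $\mathbb R$ has a bounded derivative.

This covers Gaussian and Student laws, with any degrees of freedom and any scatter matrix $\Sigma_0(x)$. In this subsection we assume
$$
r\le\min\{1,1/\log(2/\alpha)\},\qquad BK/n\le\tfrac12\min\{\alpha,1-\alpha\},\tag{3}
$$
and we write $\chi^2=\sum_i(W_{ii}-K/n)^2$.

**Theorem 3.3 (Upper bound).** Suppose Assumptions 1 and 3 and condition (3) hold. There is a constant multiple $q_*$ of $q_0$, not depending on $\mathcal Q$, whose miscoverage given $(X,Z)$ is a constant $\alpha+O(K/n+r^2)$ and which has the following property. If $q_*\in\mathcal Q$, then with probability $1-O(1/n)$,
$$
\mathcal E(\hat q):=\bar{\mathbb E}\min\Big\{1,\log^2\frac{\hat q(X,Y)}{q_*(X,Y)}\Big\}\lesssim\min\Big\{\Big(\frac{\ell}{r^2K}\Big)^{2/3},\frac{\ell}{r^3K}\Big\}+\frac{n\eta^2+\chi^2}{rK}.
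$$
If $\hat q$ and $q_*$ are ellipsoidal with matrices $\hat\Sigma(x)$ and $\Sigma_*(x)$, the same bound holds for $\bar{\mathbb E}\min\{1,\|\Sigma_*^{1/2}\hat\Sigma^{-1}\Sigma_*^{1/2}-I\|^2\}$.

For every $x$, the set $C_{q_*}(x)$ has minimum volume at its coverage level. The last term of the bound vanishes for equal groups. With $r$ fixed, the squared shape error is then of order at most $\ell/K$, regardless of the anisotropy of the law.

The theorem does not require $Z$ to be informative. One may split the sample into $K$ groups at random, and MOPI still recovers the optimal shape as a function of $x$.

**Theorem 3.4 (Lower bound).** Suppose Assumption 3 holds with $q_0=\|y\|^2$ and $d\ge2$. Take $K$ equal groups satisfying (3) with $B=1$, and fix $\delta_0>0$. For $0<\delta\le\delta_0$, let $q_\delta$ be the multiple of $e^\delta y_1^2+y_2^2+\dots+y_d^2$ with $\mathbb Eu_{q_\delta}=\mathbb Eu_{q_*}$. Then $\mathcal E(q_\delta)\asymp\delta^2$, and MOPI over $\mathcal Q=\{q_*,q_\delta\}$ satisfies
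$$
\Big|\mathbb P(\hat q=q_\delta)-\frac12\Big|\lesssim r\delta\sqrt{K(r+\delta)}+\frac1{\sqrt{K(r+\delta)}} .
$$

Take $\delta^2$ to be a small multiple of $\min\{1,(r^2K)^{-2/3},(r^3K)^{-1}\}$. For large $K$, MOPI then picks $q_\delta$ with probability at least $1/3$. Both rates in Theorem 3.3 are therefore sharp up to the factor $\ell$, and a larger $n$ cannot improve them.

Next fix a large $\delta$, so that $C_{q_\delta}$ is close to a strip and has large volume. If $K\to\infty$ and $r^2K\to0$, it is chosen with probability tending to $1/2$. The range $r\lesssim\log n/n$ suggested by the coverage analysis of Bao et al. (2026) forces $r^2K\to0$. Learning the shape needs much more smoothing than that.

### 3.4 A phase transition under a masked attribute

Let $d\ge2$, and suppose there are no covariates. Take an even number $K$ of equal groups, with
$$
Y\mid Z=z\ \sim\ \mathrm N\big(0,e^{(-1)^z\tau}I_d\big),\qquad \mathcal Q=\{y^\top Ay:\ n^{-1}I\preceq A\preceq nI\}.
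$$
The set cannot use $Z$, and $\ell\lesssim\log(n/r)$. Let $R_n$ be the volume of $C_{\hat q}$ divided by that of the centered ball of standard Gaussian measure $1-\alpha$. Let $s_k$ be the density of $\log\chi^2_k$ at its $(1-\alpha)$-quantile. Lemma B.4 gives $s_1<s_d$.

**Theorem 3.5 (Phase transition).** Suppose $\epsilon\to0$, $\tau\to0$ and $n\tau^2/(rK)\to\theta\in[0,\infty]$. Then coverage tends to $1-\alpha$ in probability in every group, and:

(i) if $\theta\le1/(2s_d)$, then $R_n\to1$ in probability;

(ii) if $\theta>1/(2s_d)$, then $\mathbb P(R_n\ge1+c_\theta)\to1$ for some $c_\theta>0$;

(iii) if $\theta\ge1/(2s_1)$, then $R_n\to\infty$ in probability.

For $d=2$ and $\alpha=0.1$, the thresholds are approximately $2.17$ and $2.95$. With the same sequences $K$, $r$ and $\tau$, a sample that is 36% larger can turn the optimal disc into an ellipse of diverging area.

## 4 Concluding Remarks

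The smoothing parameter and the weight class of MOPI jointly act as a regularizer of strength $rK/n$. When coverage can be fitted, this regularizer selects the Neyman–Pearson shape. When scale differences remain, the MSCE favors sets that are insensitive to scale, and in the Gaussian model these are unbounded.

Our results concern global minimizers, and the positive ones require $\ell\ll r^2K$. We do not claim that they account for experiments with large neural networks, where the optimizer may also influence the shape. That regime remains open.

## References

- Bao, Y., Zhang, C., Wang, Z., Ren, H., and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Braun, S., Aolaritei, L., Jordan, M. I., and Bach, F. (2025). Minimum volume conformal sets for multivariate regression. arXiv:2503.19068.
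- Braun, S., Jordan, M. I., and Bach, F. (2026). Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210.
- Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
- Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B*, 87.
- Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. *Econometrica*, 74:147–192.
- Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory*, 33:105–157.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18:191–219.
- Kiyani, S., Pappas, G., and Hassani, H. (2024). Length optimization in conformal prediction. *NeurIPS*.
- Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27:1922–1938.
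- Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77:687–719.
- Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18.
- Zhang, C., Ren, H., Wang, Z., Bao, Y., and Zou, C. (2026). Minimum volume optimal transport for multivariate conformal prediction. arXiv:2610.14907.

## Appendix A Proofs of Main Results

Put $\psi(t)=\sigma((e^t-1)/r)$, so that $u_q=\psi(\log q)$. With $x=(e^t-1)/r$,
$$
\psi'(t)=(1/r+x)\sigma'(x)\le1/(4r)+1/e\le1/r .
$$
Replacing $q$ by its nearest net point therefore changes $u_q$ by at most $1/n$ and $Q(q)$ by at most $2$. Write $\xi_q=m_q+e_q$, and let $v_{q,i}$ be the variance of $e_{q,i}$.

### A.1 Proof of Theorem 3.1

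We have $Q(q)=m_q^\top Wm_q+2m_q^\top We_q+e_q^\top We_q$. Apply Hoeffding's inequality to the second term and Lemma B.2 to the third, and take a union bound over $\mathcal N$. With probability $1-O(1/n)$,
$$
\Big|Q(q)-m_q^\top Wm_q-\sum_iW_{ii}v_{q,i}\Big|\lesssim\|m_q\|\sqrt\ell+\sqrt{K\ell}+\ell .
$$
This extends to all of $\mathcal Q$. Indeed, moving to the net changes each term on the left by $O(1)$, and $\|m_q\|$ by at most $n^{-1/2}$.

By Lemma B.1,
$$
\begin{aligned}
v_{q,i}&=(\alpha+m_{q,i})(1-\alpha-m_{q,i})-\mathbb E[u_q(1-u_q)\mid Z=Z_i]\\
&=\alpha(1-\alpha)-rs_q(Z_i)+O(|m_{q,i}|+r^{3/2}).
\end{aligned}
$$
Put $\mu=\|m_q\|/\sqrt n$. Assumption 1 now gives
$$
\Big|\frac{Q(q)-\alpha(1-\alpha)\operatorname{tr}W}{n}-\mu^2+\lambda\Pi(q)\Big|\lesssim\mu\Big(\sqrt{\frac\ell n}+\frac Kn\Big)+\frac{\sqrt{K\ell}+\ell}{n}+\eta^2+\lambda\sqrt r .
$$
Lemma B.1 also gives $|\mu-\sqrt{M(q)}|\lesssim r^{3/2}$.

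By the definition of $\epsilon$, each of $\sqrt{\ell/n}$, $K/n$, $r^{3/2}$ and $\eta$ is at most $\epsilon\sqrt\lambda$. Moreover, $\sqrt{K\ell}/n\le\epsilon\lambda$ and $r=\frac K{nr}\cdot\frac{nr^2}K\le\epsilon^4$. Hence the right side above and $|\mu^2-M(q)|$ are both $O(\epsilon\{M(q)+\lambda\})$. ∎

### A.2 Proof of Corollary 3.1

Chebyshev's inequality gives $c(Z)^2\le J/\min\{\alpha,1-\alpha\}$. By Lemma B.1,
$$
s_{q^\circ}(Z)-s_q(Z)+c(Z)\{\alpha_q(Z)-\alpha\}=\mathbb E\big[|S-c(Z)|\,\mathbb 1\{Y\in C_q\triangle C_{q^\circ}\}\mid Z\big]=:D_q(Z).
$$
Thus $\Pi(q^\circ)-\Pi(q)\ge B^{-1}\bar{\mathbb E}D_q-O(\sqrt{M(q)})$. Since $Q(\hat q)\le Q(q^\circ)$ and $M(q^\circ)=0$, Theorem 3.1 yields
$$
M(\hat q)+\lambda\,\bar{\mathbb E}D_{\hat q}\lesssim\epsilon M(\hat q)+\epsilon\lambda+\lambda\sqrt{M(\hat q)} .
$$
The last term is at most $\epsilon M(\hat q)+\lambda^2/\epsilon$, and $\lambda\le r\le\epsilon^4$. For small $\epsilon$, the multiples of $\epsilon M(\hat q)$ are absorbed on the left. ∎

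### A.3 Proof of Theorem 3.2

(i) Differentiating $V(ty)$ at $t=1$ gives $G=2w'(\log q_0)$. Both $G$ and $V$ are strictly increasing functions of $q_0$. Hence $C^\circ$ is a superlevel set of $f$, and so has minimum volume.

(ii) The range of $V$ on $\mathbb R^d\setminus\{0\}$ is an interval. Let $H$ be a primitive of $2/g$ on it. Then $\frac d{dl}H(V(e^{l/2}y))=1$, so $q_0=\exp H(V)$ is a gauge. The function $w=H^{-1}$ satisfies $w'=g(w)/2$, which is positive and strictly increasing.

(iii) By convexity, $G$ is nondecreasing along rays and $G\ge V-V(0)\ge0$. In particular, $C^\circ$ is star-shaped. Since $\mathbb ES=0$ by Lemma B.1, we have $\mathbb EG=d$, and Markov's inequality gives $c\le d/\alpha$. Using convexity again,
$$
C^\circ\subset\{V-V(0)\le d/\alpha\}\subset\alpha^{-1}\{V-V(0)\le d\}.
$$
The density is at least $e^{-d}f(0)$ on $\{V-V(0)\le d\}$, so $|C^\circ|\le(e/\alpha)^d/f(0)$. On the other hand, $|C|\ge(1-\alpha)/f(0)$. ∎

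### A.4 Proof of Theorem 3.3

In polar coordinates, $L=\log q_0(X,Y)$ has density $p$ and is independent of $(X,Z,Y/\|Y\|)$. The variable $N_q=\log(q/q_0)(X,Y)$ depends only on $X$ and the direction of $Y$, and $u_q=\psi(L+N_q)$. Define
$$
a(t)=\mathbb E\psi(L+t),\qquad b(t)=\mathbb E\psi^2(L+t),\qquad \rho(t)=\frac{b'(t)}{2a'(t)}\in(0,1).
$$

**Step 1: The target.** Put $\omega=K/n$. By (3), $\sigma(-1/r)\le\alpha/(2+\alpha)<\alpha/2$. Hence there is $T$, independent of $r$, with $a(-T)<\alpha/2$ and $a(T)>(1+\alpha)/2$. By (3) and continuity, some $t_*\in[-T,T]$ solves
$$
(1-\omega)a(t_*)+\omega\rho(t_*)=\alpha .
$$
Set $q_*=e^{t_*}q_0$, $a_*=a(t_*)$ and $\rho_*=\rho(t_*)$. Then $m_{q_*}=m_*\mathbf 1$, where
$$
m_*=a_*-\alpha=-\omega(\rho_*-a_*),\qquad |m_*|\le\omega.\tag{A.1}
$$
Since $p$ is Lipschitz, the last part of the proof of Lemma B.1 shows that the miscoverage of $q_*$ is $a_*+O(r^2)$.

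**Step 2: The mean.** Let $\Delta(t)=b(t)-b(t_*)-2\rho_*\{a(t)-a_*\}$. Apply Lemma B.3 for $|t-t_*|\le1$. Outside this interval, use the monotonicity of $\Delta$ and $0\le\psi\le1$. Together with Jensen's inequality, this gives
$$
\bar{\mathbb E}\Delta(N_q)\gtrsim r\mathcal E(q),\qquad \varsigma_q^2:=\bar{\mathbb E}(u_q-u_{q_*})^2\lesssim\min\{\sqrt{\mathcal E(q)},\ \mathcal E(q)/r\}.\tag{A.2}
$$
With $\tilde m=m_q-m_*\mathbf 1$, the definition of $\Delta$ gives the identity
$$
v_{q,i}-v_{q_*,i}=\mathbb E[\Delta(N_q)\mid Z=Z_i]+2(\rho_*-a_*)\tilde m_i-\tilde m_i^2 .\tag{A.3}
$$
Assumption 1 gives
$$
m_q^\top Wm_q-m_{q_*}^\top Wm_{q_*}\ge\|\tilde m\|^2+2m_*\sum_i\tilde m_i-n\eta^2 .
$$
Multiply (A.3) by $W_{ii}$, sum over $i$, and add the last display. By (A.1), the linear terms combine into $2(\rho_*-a_*)\sum_i(W_{ii}-\omega)\tilde m_i$. This has absolute value at most $\|\tilde m\|^2/4+4\chi^2$. Since $W_{ii}\le1/2$,
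$$
\mathbb E[Q(q)-Q(q_*)]\ge\tfrac14\|\tilde m\|^2+\tfrac KB\,\bar{\mathbb E}\Delta(N_q)-n\eta^2-4\chi^2.\tag{A.4}
$$

**Step 3: The fluctuation.** Put $e^\pm=e_q\pm e_{q_*}$. The centered version of $Q(q)-Q(q_*)$ is
$$
2\tilde m^\top We_q+2m_*\mathbf 1^\top e^--2m_*\mathbf 1^\top(I-W)e^-+\{(e^-)^\top We^+-\mathbb E(e^-)^\top We^+\}.
$$
With probability $1-O(1/n)$, for all $q\in\mathcal N$, these four terms are bounded up to constants by, respectively:

- $\|\tilde m\|\sqrt\ell$, by Hoeffding's inequality;
- $\sqrt{\ell K\varsigma_q^2}+\ell$, by Bernstein's inequality and $nm_*^2\le K$;
- $\sqrt{\ell n\eta^2}$, by Hoeffding's inequality and $(I-W)^2\preceq I-W$;
- $\sqrt{\ell K\varsigma_q^2}+\ell$, by Lemma B.2.

Let $q$ be the net point nearest to $\hat q$, so that $Q(q)\le Q(q_*)+2$. Combining these bounds with (A.2) and (A.4), and absorbing $\|\tilde m\|\sqrt\ell$, we obtain
$$
rK\mathcal E(q)\lesssim\sqrt{\ell K\min\{\sqrt{\mathcal E(q)},\mathcal E(q)/r\}}+\ell+n\eta^2+\chi^2 .
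$$
We may assume $\ell\le r^2K$, since otherwise the claim is trivial. Solving the inequality gives the stated bound for $q$, because $\ell/(rK)$ is then below both entries of the minimum. The bound passes to $\hat q$, since $|\sqrt{\mathcal E(\hat q)}-\sqrt{\mathcal E(q)}|\le r/n$.

**Step 4: Ellipsoids.** Given $X$, we have $\hat q/q_*=1+\beta U^\top AU$. Here $U$ is uniform on the sphere, $A$ is symmetric with $\|A\|=1$, and $\beta=\|\Sigma_*^{1/2}\hat\Sigma^{-1}\Sigma_*^{1/2}-I\|$. Now
$$
\min\{1,|\log(1+\beta U^\top AU)|\}\ge\tfrac12\min\{1,\beta\}\,|U^\top AU| ,
$$
and $\mathbb E(U^\top AU)^2\ge2/(d(d+2))$. ∎

### A.5 Proof of Theorem 3.4

For a constant $t$, we have $N_{q_\delta}=t+\log(1+(e^\delta-1)U_1^2)\in[t,t+\delta]$. Since $a$ is strictly increasing and $\mathbb Ea(N_{q_\delta})=a_*$, this interval contains $t_*$. Thus $|N_{q_\delta}-t_*|\le\delta$.

As a function of $U_1^2$, the variable $N_{q_\delta}$ has slope at least $1-e^{-\delta}$, so its variance is $\gtrsim\delta^2$. Hence $\mathcal E(q_\delta)\asymp\delta^2$.

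Define $e^\pm$ as in A.4 with $q=q_\delta$. Here $\tilde m=0$. Lemma B.3 and $\psi'\le1/r$ give
$$
\varsigma^2:=\mathbb E(e_i^-)^2\asymp\frac{\delta^2}{r+\delta},\qquad |e_i^-|\le\kappa:=\frac{2\delta}{r+\delta}.
$$
Let $k=n/K\ge2$. Then $Q(q_\delta)-Q(q_*)$ is a sum of $K$ independent copies of
$$
D=\bar e^{\,-}(\bar e^{\,+}+2\sqrt k\,m_*),\qquad \bar e^{\,\pm}=k^{-1/2}\sum_{i=1}^ke_i^\pm ,
$$
where $|\sqrt k\,m_*|\le1$. We bound three moments of $D$.

*Mean.* By (A.3) and Lemma B.3, $0\le\mathbb ED=\mathbb E\Delta(N_{q_\delta})\lesssim r\delta^2$.

*Variance.* The part $k^{-1}\sum_{i\ne j}e_i^-e_j^+$ is uncorrelated with the rest of $D$. Therefore
$$
\operatorname{Var}D\ge\frac{k-1}k\big\{\varsigma^2\,\mathbb E(e_1^+)^2+(\mathbb Ee_1^-e_1^+)^2\big\}.
$$
Given $N_{q_\delta}$, both smoothed indicators increase with $L$, so $\mathbb E(e_1^+)^2\ge\operatorname{Var}u_{q_*}$. This is bounded below, because the events $\{u_{q_*}\le1/2\}$ and $\{u_{q_*}\ge\sigma(1)\}$ have probability bounded below. Hence $\operatorname{Var}D\gtrsim\varsigma^2$.

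*Fourth moment.* In the expansion of $\mathbb E(\bar e^{\,-})^4(\bar e^{\,+})^4$, a term vanishes unless each index in it appears at least twice. This leaves $O(k^4)$ terms, each of size $O(k^{-4}\kappa^2\varsigma^2)$. The same argument bounds $\mathbb E(\bar e^{\,-})^4$. Thus $\mathbb ED^4\lesssim\kappa^2\varsigma^2$.

The standardized mean of the sum is therefore $O(\sqrt K\,r\delta^2/\varsigma)=O(r\delta\sqrt{K(r+\delta)})$. By Cauchy–Schwarz, the Berry–Esseen error is at most a constant times
$$
\frac{\sqrt{\mathbb ED^4}}{\sqrt K\,\operatorname{Var}D}\lesssim\frac{\kappa}{\varsigma\sqrt K}\lesssim\frac1{\sqrt{K(r+\delta)}}.
$$
The claim follows for any tie-breaking rule. ∎

### A.6 Proof of Theorem 3.5

Use $\beta(A)$, $s(A)$ and $\mathcal A$ from Lemma B.4. The groups have miscoverage $\beta(e^{\pm\tau}A)$ and local power $s(e^{\pm\tau}A)$. By the Hölder bound in Lemma B.1, uniformly over $A\succ0$,
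$$
\sqrt{M(A)}=\sqrt{(\beta(A)-\alpha)^2+\tau^2s(A)^2}+O(|\tau|^{3/2}),\qquad \Pi(A)=s(A)+O(|\tau|^{1/2}).
$$

Work on the events of Theorem 3.1, whose probabilities tend to one. Compare the minimizer $\hat A$ with a fixed positive definite $A\in\mathcal A$, which belongs to the class for large $n$. First, the comparison gives $M(\hat A)=O(\lambda+\tau^2)\to0$. This proves the coverage claim and shows that $\beta(\hat A)\to\alpha$. Next, dividing the comparison by $\lambda+\tau^2$ gives
$$
F(s(\hat A))\le F(s(A))+o(1),\qquad F(s)=\frac{\theta s^2-s}{1+\theta},
$$
where $F(s)=s^2$ if $\theta=\infty$.

The sequence $\hat A$ is bounded, since $\beta(A)\ge\mathbb P(\|A\|\chi_1^2>1)$. Positive definite matrices are dense in $\mathcal A$, so every limit point $A_\infty$ of $\hat A$ minimizes $F\circ s$ over $\mathcal A$. By Lemma B.4, $s(A_\infty)$ equals $1/(2\theta)$ clipped to $[s_1,s_d]$.

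In case (i), this value is $s_d$, so $A_\infty$ defines the ball. In case (ii), the possible limit points lie in a compact subset of $\mathcal A$ that excludes the ball. The ball uniquely maximizes $\det A$ over $\mathcal A$, which gives the gap $c_\theta$. In case (iii), the value is $s_1$, so $A_\infty$ is singular and $\det\hat A\to0$. ∎

## Appendix B Auxiliary Lemmas

**Lemma B.1.** Under Assumption 2, $\mathbb E[S\mid X,Z]=0$. For any gauge $q$, the density of $\log q(X,Y)$ given $Z$ is $p_q(t)=\mathbb E[S\,\mathbb 1\{\log q>t\}\mid Z]$. It satisfies $p_q\le\sqrt J$, $|p_q(t)-p_q(t')|\le J^{3/4}|t-t'|^{1/2}$ and $p_q(0)=s_q(Z)$. Moreover, uniformly in $q$,
$$
\mathbb E[u_q\mid Z]=\alpha_q(Z)+O(r^{3/2}),\qquad \mathbb E[u_q(1-u_q)\mid Z]=rs_q(Z)+O(r^{3/2}).
$$

*Proof.* Condition on $X$, $Z$ and $U=Y/\|Y\|$. Then $\log\|Y\|^2$ has density $g(l)\propto e^{dl/2}f(e^{l/2}U)$, and $S$ equals $-g'/g$ evaluated at $\log\|Y\|^2$. Almost surely $g'$ is integrable, so $g$ vanishes at $\pm\infty$ and $g(l)=-\int_l^\infty g'$. In particular, $S$ has conditional mean zero.

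Since $\log q(X,Y)=\log\|Y\|^2+\log q(X,U)$, averaging gives the formula for $p_q$. Cauchy–Schwarz gives the bound on $p_q$, and then the Hölder bound. Differentiating $\mathbb P(\log q>-t\mid Z)$ gives $s_q=p_q(0)$.

Put $x=(q-1)/r$. Then $u_q(1-u_q)=\sigma'(x)$, which integrates to $1$ in $x$. Also $u_q-\mathbb 1\{q>1\}=\sigma(x)-\mathbb 1\{x>0\}$, which integrates to $0$. Both functions are bounded by $e^{-|x|}$, so the region $|rx|>1/2$ contributes $O(r^2)$. On $|rx|\le1/2$, the density of $x$ is
$$
\frac{r\,p_q(\log(1+rx))}{1+rx}=r\{p_q(0)+O(|rx|^{1/2})\}.
$$
Integration proves both expansions. If $p_q$ is bounded and Lipschitz, the same calculation gives errors $O(r^2)$. ∎

**Lemma B.2.** Let $(x_i,y_i)$ be independent centered pairs in $[-2,2]^2$. Let $0\preceq W\preceq I$ and $\Gamma=\sum_iW_{ii}\mathbb Ex_i^2$. For $t\ge1$, with probability $1-O(e^{-t})$,
$$
|x^\top Wy-\mathbb Ex^\top Wy|\lesssim\sqrt{t\Gamma}+t .
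$$

*Proof.* The diagonal terms are bounded and have total variance at most $4\Gamma$, so Bernstein's inequality handles them.

The off-diagonal sum $R$ is the average of $4x_I^\top W_{I,I^c}y_{I^c}$ over all subsets $I$ of the indices. By Jensen's inequality and Hoeffding's lemma applied to $y_{I^c}$,
$$
\mathbb Ee^{\beta R}\le\max_I\mathbb E\exp(32\beta^2H_I^2),\qquad H_I=\|W_{I^c,I}\,x_I\|.
$$
Since $W^2\preceq W$, we have $\mathbb EH_I^2\le\Gamma$.

A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013, Theorem 6.10). After rescaling, $\mathbb P(H_I>\sqrt\Gamma+s)\le e^{-s^2/32}$. Using $H_I^2\le2\Gamma+2(H_I-\sqrt\Gamma)_+^2$, we get $\mathbb Ee^{\beta R}\le2e^{64\beta^2\Gamma}$ for $|\beta|\le1/64$. Chernoff's bound completes the proof. ∎

**Lemma B.3.** Under Assumption 3, define $a,b,\rho$ as in A.4. Uniformly over $r\le1$ and over $t,t'$ in a fixed compact interval, with $h=|t-t'|$,
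$$
b(t)-b(t')-2\rho(t')\{a(t)-a(t')\}\asymp rh^2,\qquad \mathbb E\{\psi(L+t)-\psi(L+t')\}^2\asymp\frac{h^2}{r+h}.
$$
On the whole line, the first expression increases as $t$ moves away from $t'$.

*Proof.* The density $p$ is positive, continuous and bounded. Hence $a'(t)=\int p(s-t)\,d\psi(s)\asymp1$ on compact intervals. Define the probability measure $\nu_t(ds)=p(s-t)\,d\psi(s)/a'(t)$. Then $\rho(t)=\int\psi\,d\nu_t$. Since $p'$ is bounded, we may differentiate under the integral:
$$
\begin{aligned}
\rho'(t)&=\operatorname{Cov}_{\nu_t}\{\psi(s),w'(s-t)\}\\
&=\frac12\iint\{\psi(s)-\psi(s')\}\{w'(s-t)-w'(s'-t)\}\,\nu_t(ds)\,\nu_t(ds').
\end{aligned}
$$
The integrand is nonnegative, so $\rho$ is increasing.

For a lower bound, restrict the integral to $e^{s'}-1\in[0,r]$ and $e^s-1\in[2r,3r]$. Both sets have $\nu_t$-mass bounded below. On them, $\psi(s)-\psi(s')\ge\sigma(2)-\sigma(1)$ and $s-s'\ge r/3$. Since $w''>0$, we obtain $\rho'(t)\gtrsim r$.

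For an upper bound, note that $w'p=(d/2)p-p'$ is bounded. Therefore
$$
|w'(s-t)-w'(-t)|\,p(s-t)\lesssim\min\{1,|s|\}\le2|e^s-1| ,
$$
which gives $\rho'(t)\lesssim\int|e^s-1|\,d\psi(s)\lesssim r$. The first expression has $t$-derivative $2a'(t)\{\rho(t)-\rho(t')\}$, and both claims about it follow.

In the second expression, the difference has constant sign, absolute value at most $\min\{1,h/r\}$, and mean $O(h)$. This gives the upper bound. For the lower bound,
$$
\int_{-h}^r\{\psi(s+h)-\psi(s)\}\,ds\ge h\{\psi(r)-\psi(0)\}\ge h\{\sigma(1)-\sigma(0)\}.
$$
Apply Cauchy–Schwarz on this interval of length $r+h$, where the density of $L+\min\{t,t'\}$ is bounded below. ∎

**Lemma B.4.** Let $d\ge2$ and let $\gamma_d$ be the standard Gaussian measure. For $A\succeq0$, put
$$
E_A=\{y:y^\top Ay\le1\},\qquad \beta(A)=1-\gamma_d(E_A),\qquad s(A)=\frac12\int_{E_A}(d-\|y\|^2)\,d\gamma_d .
$$
The set $\mathcal A=\{A\succeq0:\beta(A)=\alpha\}$ is compact, and its positive definite elements are dense in it. We have $s(\mathcal A)=[s_1,s_d]$ with $s_1<s_d$. The value $s_d$ is attained only by the ball, and $s_1$ only by singular matrices.

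*Proof.* Both $\beta$ and $s$ are continuous by dominated convergence. Each $A\succeq0$ of trace one has a unique multiple in $\mathcal A$, which depends continuously on $A$. This gives compactness, connectedness and density.

For any Borel set $C$, define
$$
s(C):=\frac12\int_C(d-\|y\|^2)\,d\gamma_d=\frac d{dt}\Big|_{t=0}\gamma_d(e^{t/2}C).
$$
At measure $1-\alpha$, this equals $s_d$ for the ball and $s_1$ for a symmetric strip. The integrand strictly decreases with $\|y\|$, so the ball is the unique maximizer up to null sets. In particular, $s_1<s_d$.

The S-inequality (Latała and Oleszkiewicz, 1999) states the following. If a closed symmetric convex set $C$ and a symmetric strip $P$ have equal Gaussian measure, then $\gamma_d(tC)\ge\gamma_d(tP)$ for all $t\ge1$. Hence $s(C)\ge s_1$ for every such $C$ of measure $1-\alpha$. Connectedness then gives $s(\mathcal A)=[s_1,s_d]$.

Suppose finally that $s(A)=s_1$ for a positive definite $A\in\mathcal A$. Then $E_A$ is not a ball, so its radial function $\varrho$ is not constant. On the sphere, let $\nu(du)=(2\pi)^{-d/2}\varrho^{d-1}e^{-\varrho^2/2}\,du$, and let $g$ be $\varrho^2$ minus its $\nu$-average.

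For small $t>0$, the body with radial function $\varrho+tg$ is symmetric and convex, because $\partial E_A$ has positive curvature. Its measure is $1-\alpha+t\int g\,d\nu+O(t^2)=1-\alpha+O(t^2)$. Its value of $s$ is
$$
s_1+\frac t2\int g\,(d-\varrho^2)\,d\nu+O(t^2)=s_1-\frac t2\int g^2\,d\nu+O(t^2),
$$
with constants depending on $A$. A dilation by $1+O(t^2)$ restores the measure to $1-\alpha$ and leaves $s<s_1$. This contradicts the S-inequality. ∎
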